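# A short proof of the Li–Hsing rates of convergence in functional linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Hsing (2007) obtained rates of convergence for a two-stage penalized least-squares estimator in functional linear regression. In their setting the predictors and the weight function are smooth and periodic, and the predictors are observed with error on a regular grid. We give a short, self-contained proof of their rates in both the empirical and the population prediction norm. As in the original proof, the regression errors are taken to be uncorrelated and homoscedastic given the observed predictors. The main simplification is to measure the first-stage error in a dual Sobolev norm, where a Riemann-sum estimate suffices. This removes the aliasing calculations and the separate treatment of smoother predictors. It also improves the bounds: with $J$ grid points and first-stage smoothing parameter $\rho$, the first stage contributes only $O(\rho^2+J^{-1})$ to the empirical prediction error.

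*AMS 2000 subject classification:* 62G08; 62G20

*Keywords:* Dual Sobolev norm; Functional data analysis; Measurement error; Penalized least squares

## 1. Introduction

Functional data are modeled as curves but recorded as finitely many noisy values. A common practice, described by Ramsay and Silverman [12], is to smooth each record and then analyze the smoothed curves as though they were the true ones. We study this practice in the model

$$Y_i=\int_0^1X_i(t)f(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the weight function $f$ is to be estimated.

For completely observed predictors, rates of convergence were given by Cardot et al. [4], Cai and Hall [2], Hall and Horowitz [8], and Yuan and Cai [16]. Li and Hsing [10] treated periodic predictors observed with error at $J$ equally spaced points, with a roughness penalty in both the smoothing and the regression stage. Their main results, Theorems 3 and 5 of [10], bound the prediction error on the smoothed sample and on a new curve. Their proof finds the $L^2$ error of the smoother by an aliasing calculation in the manner of Rice and Rosenblatt [13]. It repeats that calculation with double Fourier series for the covariance operator, and it bounds the variance through an eigenvalue inequality for matrix products. Two levels of smoothness of the predictors are treated separately.

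The closest later work concerns other estimators. Cardot et al. [3] and Crambes et al. [5] use smoothing splines, with a correction for measurement error. The rates in [5] are faster in $n$, but they rely on a modified penalty, a grid that is fine relative to $n$ and, for a new curve, a moment condition on principal component scores. Hörmann and Jammoul [9] obtain a squared prediction error of order $n^{-1}+J^{-1}$ in a model with finitely many factors. Sphabmixay [14] combines Fourier reconstruction with model selection for stationary sub-Gaussian predictors; the resulting bounds, like those of [10], contain the $L^2$ reconstruction error. Yan and Yao [15] attain minimax rates under random sampling by pooling the curves. Mourtada and Rosasco [11] give a short analysis of ridge regression, but they assume bounded covariates and a correctly specified linear model, and neither need hold for smoothed curves. We know of no proof of the theorems of [10] other than the original one.

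Our starting point is that the $L^2$ error of the smoother is not needed. The smoothing error enters the regression only through inner products with smooth functions, so it can be measured in the dual of the Sobolev norm. In that norm the measurement errors are summable over frequencies even without smoothing, and the crudest bound for a Riemann sum controls the discretization. The same estimate compares the two prediction norms, so the covariance operator of the smoothed curves needs no Fourier analysis. For the variance we use only the inequality $A_{kk}(A^{-1})_{kk}\ge1$ for a positive definite matrix $A$. One argument then covers both smoothness cases of [10].

Several ingredients are borrowed. The variational bound for the bias is due to Craven and Wahba [6] and is also used in [10]. Passing to the population norm through an $L^2$ bound on the estimator is the last step of [10]. It is well known that smooth functionals of a smoother can converge faster than the smoother itself; see Bickel and Ritov [1], and compare the negative-norm estimates of numerical analysis. The matrix inequality is the classical fact that variance inflation factors are at least one.

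Section 2 gives the assumptions and results. Section 3 discusses the smoothing parameters and two points in the formulation of [10]. The proofs are in Section 4, and they use no result of [10].

## 2. Assumptions and main results

### 2.1. The model and the two-stage estimator

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Fix an integer $m\ge1$. Let $W^m_{2,\mathrm{per}}$ consist of the functions $g$ such that $g,\dots,g^{(m-1)}$ are absolutely continuous and take equal values at $0$ and $1$, and $g^{(m)}\in L^2[0,1]$. We use the real Fourier basis

$$\phi_0=1,\qquad \phi_k(t)=\sqrt2\cos(2\pi kt),\qquad \phi_{-k}(t)=\sqrt2\sin(2\pi kt),\qquad k\ge1.$$

Put $g_k=\langle g,\phi_k\rangle$ and $w_k=(2\pi k)^{2m}$. Then $\|g^{(m)}\|^2=\sum_kw_kg_k^2$ on $W^m_{2,\mathrm{per}}$, and $\sum_k(1+w_k)^{-1}\le2$. Define

$$\|g\|_m^2=\sum_k(1+w_k)g_k^2,\qquad \|x\|_{-m}^2=\sum_k\frac{x_k^2}{1+w_k}.$$

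The Cauchy–Schwarz inequality gives

$$|\langle x,g\rangle|\le\|x\|_{-m}\|g\|_m.\tag{2}$$

We observe the $Y_i$ of (1) and

$$Z_{i,j}=X_i(t_j)+\varsigma_{i,j},\qquad t_j=(2j-1)/(2J),\qquad 1\le j\le J.$$

Let $\mathbf Z_i=(Z_{i,j})_{j\le J}$, $\varsigma_i=(\varsigma_{i,j})_{j\le J}$ and $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)$. The following are assumed throughout.

**(A1)** $f\in W^m_{2,\mathrm{per}}$. The $X_i$ are independent copies of a zero-mean process $X$ with paths in $W^m_{2,\mathrm{per}}$ and $E\|X\|_m^2<\infty$.

**(A2)** The $\varsigma_{i,j}$ are uncorrelated, have mean zero and variance $\sigma_\varsigma^2$, and are independent of the predictors.

**(A3)** $E(\varepsilon_i^2|\mathbf Z)=\sigma_\varepsilon^2$, and $E(\varepsilon_i\varepsilon_l|\mathbf Z)=0$ for $i\ne l$.

For the population norm we add two standing assumptions of [10].

**(A4)** $E\|X\|^4<\infty$ and $\operatorname{Var}(\int_0^1X)>0$.

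Condition (A3) is the form in which uncorrelatedness of the $\varepsilon_i$ is used in [10], in the derivation of equation (21) there. Section 3.2 shows that unconditional uncorrelatedness would not suffice.

Let $K=\lfloor(J-1)/2\rfloor$ and $\mathcal F=\operatorname{span}\{\phi_k:|k|\le K\}$. For functions or vectors on the grid, put $\langle x,y\rangle_J=J^{-1}\sum_jx(t_j)y(t_j)$ and $|x|_J^2=\langle x,x\rangle_J$. Averaging over the grid integrates trigonometric polynomials of degree less than $J$ exactly. Hence the $\phi_k$, $|k|\le K$, are also orthonormal for $\langle\cdot,\cdot\rangle_J$.

The first stage minimizes $|\mathbf Z_i-x|_J^2+\rho\|x^{(m)}\|^2$ over $x\in\mathcal F$, where $\rho\ge0$. The solution is

$$\tilde X_i=\sum_{|k|\le K}\frac{\langle\mathbf Z_i,\phi_k\rangle_J}{1+\rho w_k}\,\phi_k.\tag{3}$$

For $\lambda>0$, the estimator $\hat f$ minimizes

$$n^{-1}\sum_{i=1}^n(Y_i-\langle\tilde X_i,g\rangle)^2+\lambda\|g^{(m)}\|^2,\qquad g\in W^m_{2,\mathrm{per}}.\tag{4}$$

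This is the estimator $\hat f_{\lambda,\rho}$ of [10]. If every $\tilde X_i$ has integral zero, (4) leaves the constant term of $\hat f$ undetermined, and we set it to zero.

### 2.2. Theoretical results

Let $x\otimes x$ be the operator $g\mapsto\langle x,g\rangle x$. Put $T=E(X\otimes X)$ and $\tilde T=n^{-1}\sum_i\tilde X_i\otimes\tilde X_i$. The population and empirical prediction seminorms are given by

$$\|g\|_T^2=\langle g,Tg\rangle,\qquad \|g\|_{\tilde T}^2=\langle g,\tilde Tg\rangle=n^{-1}\sum_{i=1}^n\langle\tilde X_i,g\rangle^2.$$

Let $\nu$ be the largest eigenvalue of $\tilde T$, and define

$$Q(g)=\|g\|_{\tilde T}^2+\lambda\|g^{(m)}\|^2,\qquad D=n^{-1}\sum_{i=1}^nE(\|\tilde X_i-X_i\|_{-m}^2\,|\,\mathbf Z).$$

The letter $C$ denotes constants that do not depend on $n,J,\lambda,\rho$. Theorems 1–4 hold for all $n,J\ge1$, $\lambda>0$ and $\rho\ge0$.

**Theorem 1.** *Under* (A1)–(A3),

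$$E(Q(\hat f-f)|\mathbf Z)\le2\|f\|_m^2(\lambda+D)+\frac{2\sigma_\varepsilon^2}{n}\left\{1+(\nu/\lambda)^{1/(2m)}\right\}.\tag{5}$$

The next result contains all that we need to know about the first stage.

**Theorem 2.** *Under* (A1) *and* (A2), *with* $B=E\|X\|_m^2+\sigma_\varsigma^2$,

$$E\nu\le2B\qquad\text{and}\qquad ED\le6B(\rho^2+J^{-1}).$$

Together they give the first main result.

**Theorem 3.** *Under* (A1)–(A3),

$$E\|\hat f-f\|_{\tilde T}^2\le EQ(\hat f-f)\le C\left(\lambda+n^{-1}\lambda^{-1/(2m)}+\rho^2+J^{-1}\right).\tag{6}$$

Theorem 3 of [10] states that, as $\lambda,\rho\to0$ and $n^{2m}\lambda,\,J^{2m}\rho\to\infty$,

$$E(\|\hat f-f\|_{\tilde T}^2|\mathbf Z)=O_p\left(\lambda+n^{-1}\lambda^{-1/(2m)}+\rho^q+J^{-1}\rho^{-1/(2m)}\right).\tag{7}$$

Here $q=1$ in general, and $q=2$ if $X\in W^{2m}_{2,\mathrm{per}}$ and $E\|X^{(2m)}\|^2<\infty$. Both cases follow from (6) by Markov's inequality, since eventually $\rho\le1$. The additional $m$ derivatives are not needed.

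To pass to the population norm, a one-sided comparison is enough.

**Theorem 4.** *Assume* (A1), (A2) *and* $E\|X\|^4<\infty$. *There is a function* $\eta\ge0$ *of* $\mathbf Z$, *with* $E\eta\le(E\|X\|^4/n)^{1/2}$, *such that almost surely*

$$\|g\|_T^2\le2\|g\|_{\tilde T}^2+2D\|g\|_m^2+\eta\|g\|^2\qquad\text{for all }g\in W^m_{2,\mathrm{per}}.\tag{8}$$

This leads to the second main result.

**Theorem 5.** *Assume* (A1)–(A4). *If* $\lambda\to0$ *and* $n^{-1}+\rho^2+J^{-1}=O(\lambda)$, *then*

$$E(\|\hat f-f\|_T^2|\mathbf Z)=O_p(n^{-1/2}+\lambda).$$

Theorem 5 of [10] gives the larger bound

$$O_p\left(n^{-1/2}+\lambda+n^{-1}\lambda^{-1/(2m)}+\rho^{q/2}+J^{-1}\rho^{-1/(2m)}\right).$$

Its conditions include $\lambda,\rho\to0$ and $n^{-1}+\rho+J^{-1}\rho^{-1/(2m)}=O(\lambda)$, which imply ours. Theorem 5 therefore contains both of its cases, $q=1$ and $q=2$. The further assumptions made there, namely $m\ge2$, bounded pointwise variances of the derivatives of $X$, and fourth moments of those derivatives and of the measurement errors, are not needed.

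## 3. Smoothing parameters and two examples

### 3.1. Smoothing parameter selection

In the bounds above, any $\rho\le J^{-1/2}$ is as good as any other, including $\rho=0$. With such a $\rho$ and $\lambda=n^{-2m/(2m+1)}$, Theorem 3 gives the rate

$$n^{-2m/(2m+1)}+J^{-1}.$$

Optimizing (7) gives $J^{-2m/(2m+1)}$ or $J^{-4m/(4m+1)}$ in place of $J^{-1}$. With $\lambda=n^{-1/2}+J^{-1}$ and $n,J\to\infty$, Theorem 5 gives the rate $n^{-1/2}+J^{-1}$. These are upper bounds, and we do not claim that they are minimax.

### 3.2. Two examples

The examples explain two differences between our formulation and that of [10]. They are not used in the proofs.

*The condition on the regression errors.* Let $f=0$. Let each $X_i$ be the constant function $\pm1$ with equal probabilities, let the $\varsigma_{i,j}$ be standard normal, and let $\xi$ be a further symmetric random sign, all independent. For $J\ge3$ put

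$$e_i=J^{1/2}\langle\varsigma_i,\phi_1\rangle_J=J^{1/2}\langle\mathbf Z_i,\phi_1\rangle_J,\qquad\varepsilon_i=\xi e_i.$$

The $\varepsilon_i$ and $\varsigma_{i,j}$ are mutually uncorrelated and independent of the predictors. Take $n=J^2$, $\lambda=J^{-2}$ and $\rho=J^{-1}$, so that the rate in (7) tends to zero. The function $\xi J^{1/2}(1+\rho w_1)\phi_1$ fits the responses exactly, so the minimum of (4) is $O(J^{-1})$. Hence

$$\|\hat f-f\|_{\tilde T}\ge\Big(n^{-1}\sum_ie_i^2\Big)^{1/2}-O(J^{-1/2}).$$

The right side is a function of $\mathbf Z$ and tends to $1$ in probability, so (7) fails. Thus the uncorrelatedness assumption of [10] has to be read conditionally, as in (A3).

*The finite-sample bound.* Theorem 1 of [10] bounds $E(\|\hat f-f\|_{\tilde T}^2|\mathbf Z)$ by a constant depending only on $f$ times

$$\lambda+n^{-1}\lambda^{-1/(2m)}\nu^2+n^{-1}\sum_iE(\|\tilde X_i-X_i\|^2|\mathbf Z_i).\tag{9}$$

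This needs a small correction when $\nu$ is near zero. Take $f=0$, $\sigma_\varsigma=0$ and $X_i\equiv\pm\theta$. The risk is then $\sigma_\varepsilon^2/n$, whereas (9) tends to zero as $\lambda=\theta\to0$.

With $\max(1,\nu^2)$ in place of $\nu^2$, and a constant depending on $f$ and $\sigma_\varepsilon$, the bound follows from (5). Indeed, $\|\cdot\|_{-m}\le\|\cdot\|$ and $n^{-1}\le\lambda+n^{-1}\lambda^{-1/(2m)}$. Here, as in [10], conditioning on $\mathbf Z$ is replaced by conditioning on $\mathbf Z_i$, which is valid when the pairs $(X_i,\mathbf Z_i)$ are independent.

## 4. Proofs

We identify elements of $\mathcal F$ with their vectors of Fourier coefficients. Inequalities between symmetric matrices refer to quadratic forms.

### 4.1. Proof of Theorem 1

Frequencies $|k|>K$ only add to the penalty in (4), so $\hat f\in\mathcal F$. Let $G$ be the matrix of $\tilde T$ on $\mathcal F$, let $W=\operatorname{diag}(w_k)_{|k|\le K}$, and let $A=G+\lambda W$ be the matrix of $Q$. It is positive definite unless $G_{00}=0$. In that case constants affect neither (4) nor $Q$, and we delete the index $0$. The normal equations give $\hat f=b+h$, where

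$$b=A^{-1}n^{-1}\sum_i\langle X_i,f\rangle\tilde X_i,\qquad h=A^{-1}n^{-1}\sum_i\varepsilon_i\tilde X_i.$$

The function $b$ minimizes over $W^m_{2,\mathrm{per}}$ the nonnegative criterion

$$S(g)=n^{-1}\sum_i(\langle X_i,f\rangle-\langle\tilde X_i,g\rangle)^2+\lambda\|g^{(m)}\|^2,$$

whose quadratic part is $Q$. Hence $Q(b-f)=S(f)-S(b)\le S(f)$, and (2) gives

$$E(Q(b-f)|\mathbf Z)\le\|f\|_m^2(D+\lambda).\tag{10}$$

By (A3),

$$E(hh^{\top}|\mathbf Z)=\sigma_\varepsilon^2n^{-1}A^{-1}GA^{-1},\tag{11}$$

so $E(Q(h)|\mathbf Z)=\sigma_\varepsilon^2n^{-1}\operatorname{tr}(A^{-1}G)$. The Cauchy–Schwarz inequality for $A^{1/2}\phi_k$ and $A^{-1/2}\phi_k$ gives $(A^{-1})_{kk}\ge1/A_{kk}\ge1/(\nu+\lambda w_k)$. Therefore

$$\operatorname{tr}(A^{-1}G)=\sum_k\{1-\lambda w_k(A^{-1})_{kk}\}\le\sum_k\frac{\nu}{\nu+\lambda w_k}.$$

Since $\int_0^\infty(1+y^{2m})^{-1}dy\le2$,

$$\sum_k\frac{\nu}{\nu+\lambda w_k}\le1+2\int_0^\infty\frac{\nu\,dx}{\nu+\lambda(2\pi x)^{2m}}\le1+(\nu/\lambda)^{1/(2m)}.\tag{12}$$

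Now use $Q(\hat f-f)\le2Q(b-f)+2Q(h)$. $\square$

### 4.2. Proof of Theorem 2

On the cell of length $1/J$ centered at $t_j$, an absolutely continuous function $v$ differs from $v(t_j)$ by at most the integral of $|v'|$ over that cell. Take $v=xy$ with $x,y\in W^m_{2,\mathrm{per}}$, and note that $\|x'\|\le\|x^{(m)}\|$. Summing over the cells gives

$$|\langle x,y\rangle_J-\langle x,y\rangle|\le J^{-1}(\|x'\|\|y\|+\|x\|\|y'\|)\le J^{-1}\|x\|_m\|y\|_m.\tag{13}$$

In particular, $|x|_J^2\le2\|x\|_m^2$. Bessel's inequality and (3) give $\|\tilde X_i\|\le|\mathbf Z_i|_J$. Hence

$$E\nu\le n^{-1}\sum_iE\|\tilde X_i\|^2\le E|X|_J^2+\sigma_\varsigma^2\le2B.$$

Next fix $i$ and put $a_k=\langle X_i,\phi_k\rangle$. For $|k|\le K$, the $k$th Fourier coefficient of $\tilde X_i-X_i$ is

$$d_k=\frac{-\rho w_ka_k+(\langle X_i,\phi_k\rangle_J-a_k)+\langle\varsigma_i,\phi_k\rangle_J}{1+\rho w_k}.$$

By (13), (A2) and $\|\phi_k\|_m^2=1+w_k$,

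$$\frac{Ed_k^2}{1+w_k}\le3\left\{\rho^2w_kEa_k^2+\frac{E\|X\|_m^2}{J^2}+\frac{\sigma_\varsigma^2}{J(1+w_k)}\right\}.$$

There are at most $J$ such indices. For $|k|>K$ the coefficient is $-a_k$, and $w_k\ge J$ because $|k|\ge J/2$. Summing over all $k$ gives

$$E\|\tilde X_i-X_i\|_{-m}^2\le(3\rho^2+4J^{-1})E\|X\|_m^2+6\sigma_\varsigma^2J^{-1}\le6B(\rho^2+J^{-1}).\qquad\square$$

### 4.3. Proof of Theorem 3

Take expectations in (5) and apply Theorem 2. Jensen's inequality gives $E\nu^{1/(2m)}\le(2B)^{1/(2m)}$, and $n^{-1}\le\lambda+n^{-1}\lambda^{-1/(2m)}$ for every $\lambda>0$. $\square$

### 4.4. Proof of Theorem 4

Let $T_n=n^{-1}\sum_iX_i\otimes X_i$, and let $\|\cdot\|_{\mathcal H}$ be the Hilbert–Schmidt norm. The summands are independent with mean $T$, and $\|X\otimes X\|_{\mathcal H}=\|X\|^2$. Thus $E\|T_n-T\|_{\mathcal H}^2\le E\|X\|^4/n$ (cf. [7]), and $\eta=E(\|T_n-T\|_{\mathcal H}|\mathbf Z)$ satisfies the stated bound. For fixed $g$, by (2),

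$$\begin{aligned}\|g\|_T^2&\le n^{-1}\sum_i\langle X_i,g\rangle^2+\|T_n-T\|_{\mathcal H}\|g\|^2\\&\le2\|g\|_{\tilde T}^2+2\|g\|_m^2\,n^{-1}\sum_i\|\tilde X_i-X_i\|_{-m}^2+\|T_n-T\|_{\mathcal H}\|g\|^2.\end{aligned}$$

Conditioning on $\mathbf Z$ gives (8), almost surely, for all $g$ in a countable dense subset of $W^m_{2,\mathrm{per}}$. It extends to all $g$ by continuity. $\square$

### 4.5. Proof of Theorem 5

For $g\in W^m_{2,\mathrm{per}}$ we have $\|g-g_0\phi_0\|\le\|g^{(m)}\|$. Hence

$$|g_0|\,\|\phi_0\|_T\le\|g\|_T+(E\|X\|^2)^{1/2}\|g^{(m)}\|.$$

Since $\|\phi_0\|_T>0$ by (A4), there is a constant $c$ such that

$$\|g\|_m^2\le c\,(\|g\|_T^2+\|g^{(m)}\|^2).$$

By Theorems 2 and 4, $D=O_p(\lambda)$ and $\eta=O_p(n^{-1/2})$. The event $\{c(2D+\eta)\le1/2\}$ is determined by $\mathbf Z$ and has probability tending to one. We work on this event, with $\lambda\le1$. Insert (8) in the last display and absorb the terms in $D$ and $\eta$ into the left side. This gives

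$$\|g\|_m^2\le4c\lambda^{-1}Q(g)\qquad\text{for all }g\in W^m_{2,\mathrm{per}}.\tag{14}$$

In particular $A^{-1}\le4c\lambda^{-1}(I+W)^{-1}$, so $\operatorname{tr}A^{-1}\le8c/\lambda$. By (11) and $G\le A$, we have $E(\|h\|^2|\mathbf Z)\le\sigma_\varepsilon^2n^{-1}\operatorname{tr}A^{-1}$. Applying (14) and (10) to $b-f$, we obtain

$$E(\|\hat f-f\|^2|\mathbf Z)\le8c\|f\|_m^2\Big(1+\frac D\lambda\Big)+\frac{16c\sigma_\varepsilon^2}{n\lambda}=O_p(1).$$

Finally, (8), (14) and Theorem 3 give

$$\begin{aligned}E(\|\hat f-f\|_T^2|\mathbf Z)&\le(2+8cD/\lambda)\,E(Q(\hat f-f)|\mathbf Z)+\eta\,E(\|\hat f-f\|^2|\mathbf Z)\\&=O_p(\lambda+n^{-1}\lambda^{-1/(2m)}+n^{-1/2}).\end{aligned}$$

The middle term is at most $n^{-1/2}(n\lambda)^{-1/2}=O(n^{-1/2})$. $\square$

### 4.6. The first-stage rates

The proof of the main results is now complete. Theorems 2 and 4 of [10], which it bypasses, are of independent interest, and they too follow from (13).

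**Proposition 6.** *Assume* (A1) *and* (A2). *Let* $q\in\{1,2\}$ *and* $s=qm$. *Suppose that* $X\in W^s_{2,\mathrm{per}}$ *almost surely,* $E\|X^{(s)}\|^2<\infty$ *and* $J^{-2m}\le\rho\le1$. *Then*

$$E\|\tilde X_i-X_i\|^2\le C(\rho^q+J^{-1}\rho^{-1/(2m)}).$$

*If also* $E\|X\|_m^4<\infty$, *the* $E\varsigma_{i,j}^4$ *are uniformly bounded, and* $\varsigma_1,\dots,\varsigma_n$ *are independent, then*

$$E\|\tilde T-T\|_{\mathcal H}^2\le C(n^{-1}+\rho^q+J^{-2}\rho^{-1/(2m)}).$$

Independence across curves is likewise used in [10], in the derivation of equation (29) there.

**Proof.** Drop the index $i$. Let $Pz=\sum_{|k|\le K}\langle z,\phi_k\rangle_J\phi_k$, and let $M$ multiply the $k$th Fourier coefficient by $(1+\rho w_k)^{-1}$. Then $\tilde X=U+V$, with $U=MPX$ and $V=MP\varsigma$. Let $r$ be the part of $X$ with frequencies $|k|>K$. Since $P$ fixes $\mathcal F$,

$$U-X=(M-I)X+M(Pr-r).$$

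The inequality $\{y/(1+y)\}^2\le y^q$ for $y\ge0$ gives $\|(M-I)X\|^2\le\rho^q\|X^{(s)}\|^2$. Also $\|r\|\le J^{-s}\|X^{(s)}\|$ and $\|r'\|\le J^{1-s}\|X^{(s)}\|$. So the first inequality in (13) gives

$$\|Pr\|^2\le|r|_J^2\le3J^{-2s}\|X^{(s)}\|^2.$$

As $J^{-2s}\le\rho^q$, it follows that $E\|U-X\|^2\le C\rho^q$.

The operator $E(V\otimes V)$ is diagonal, with entries $\sigma_\varsigma^2J^{-1}(1+\rho w_k)^{-2}$ for $|k|\le K$. By (12), with $(1,\rho)$ in place of $(\nu,\lambda)$, its trace is at most $CJ^{-1}\rho^{-1/(2m)}$, and its squared Hilbert–Schmidt norm is at most $CJ^{-2}\rho^{-1/(2m)}$. The trace bound proves the first assertion.

For the second, (A2) gives

$$E\tilde T-T=E(U\otimes U-X\otimes X)+E(V\otimes V).$$

The first term has Hilbert–Schmidt norm at most $E\{\|U-X\|(\|U\|+\|X\|)\}\le C\rho^{q/2}$, and the second was bounded above. By independence,

$$E\|\tilde T-E\tilde T\|_{\mathcal H}^2\le n^{-2}\sum_iE|\mathbf Z_i|_J^4\le C/n.\qquad\square$$
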